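# Polynomial Tube-Volume Bounds for One-Hidden-Layer Sigmoid Networks via Complex Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a random input lies near the decision boundary of a one-hidden-layer sigmoid network. For $K$ neurons and a Gaussian input of scale $\varsigma$, we prove that the boundary is within distance $\epsilon$ with probability at most $K^C\epsilon/\varsigma$, where $C$ is an absolute constant. The weights are arbitrary real numbers, the boundary may be singular, and the input dimension $d$ does not appear. The best previous bounds contain the factor $2^{K(K-1)/2}$, or are of order $K^d$ for rational weights of bounded precision. The proof locates the complex zeros of the network along lines, and then turns zero-free discs in most directions into a zero-free ball.

## I. Introduction

Neural classifiers can change their prediction under very small perturbations of the input [1]. The fraction of vulnerable inputs is bounded by the measure of a tube around the decision boundary. For an algebraic hypersurface, the degree controls this measure [2]–[4]. It is natural to ask whether the number of neurons plays the same role for sigmoid networks.

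The strongest published answers are due to Lezeau and Lotz [5]. For an input drawn uniformly from a ball of radius $\rho$ in $\mathbb R^d$, they treat two cases.

- *Real weights.* Khovanskii's theory [6] gives a tube bound containing the factor $2^{K(K-1)/2}$.
- *Rational weights.* Suppose there is one hidden layer, whose weights become integers of size at most $L$ after clearing a common denominator. Then the bound is $O_{d,L}(K^d\epsilon/\rho)$.

The second bound is polynomial only when both the dimension and the precision of the weights are fixed. In this paper we remove both restrictions.

### A. Problem Formulation

Let $\phi(u)=1/(1+e^{-u})$ and $K\ge2$, and consider
$$f(x)=a_0+\sum_{k=1}^K a_k\,\phi(w_k^\top x+\beta_k),\qquad x\in\mathbb R^d,\tag{1}$$
with arbitrary real parameters. This class also contains all tanh networks of width $K$. Let $Z(f)$ be the real zero set of $f$. Our goal is to bound $\mathbb P(\operatorname{dist}(X,Z(f))\le\epsilon)$ for an input $X$ with density $p$. The density enters only through
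$$A(p)=\sup_{\|v\|=1}\int_{v^\perp}\sup_{t\in\mathbb R}p(y+tv)\,dy .$$
For $\mathcal N(x_0,\varsigma^2I_d)$ this equals $1/(\varsigma\sqrt{2\pi})$. For the uniform law on a ball of radius $\rho$ it is at most $\sqrt d/\rho$.

### B. Our Contributions

- *Complex zeros:* for a univariate network, the real parts of all zeros in the strip $|\operatorname{Im}z|\le\epsilon$ lie in $K^C$ intervals of length $\epsilon$.
- *Tube volume:* in every dimension, the $\epsilon$-tube around $Z(f)$ has probability at most $K^CA(p)\epsilon$.
- *Condition number:* the condition number of [5] has a $1/t$ tail whose coefficient is polynomial in the width, the dimension and the number of classes jointly.

Counting real crossings with lines, or bounding the area of the boundary, cannot by itself give a tube bound. A union of many tiny spheres in general position meets each line at most four times and has almost no area, yet its $\epsilon$-tube can fill a ball. Complex zeros detect such components.

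The main obstacle is saturation. A weakly saturated neuron is described by a few of its poles, and a strongly saturated one by a few exponentials. In between, neither description is short, and neurons of different scales can cancel. We handle this range by Möbius inversion over the scales.

### C. Related Work

Weight-independent bounds for sigmoid networks have mostly relied on Khovanskii's theory. They include bounds on the VC dimension [7] and on Betti numbers [8], [9]. Concentration of measure gives results in the opposite direction to ours, showing that sufficiently wide tubes have large probability [10].

Our extraction of a dominant term from a power sum follows the spirit of Turán's method [11]. The principle that a power series converging on many lines converges in a ball is classical [12], [13]. We make it quantitative with the inequality of Brudnyi and Ganzburg [14].

### D. Paper Organization and Notations

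Section II states the results and Section III concludes. Appendix A sets up the analysis, Appendices B and C prove the theorems, and Appendix D proves the lemmas.

The letters $c,C$ and all constants in $O(\cdot)$ are absolute and may change between occurrences. The imaginary unit is $\mathrm i$.

## II. Complex Zeros and the Tube Guarantee

### A. Location of the complex zeros

A univariate network extends to a meromorphic function. Even one steep neuron can produce arbitrarily many zeros in a fixed strip, so we control their real parts instead of their number.

**Theorem 1 (Complex Zeros).** *Let $f\not\equiv0$ be of the form (1) with $d=1$, and let $\epsilon>0$. The real parts of all zeros and poles of $f$ in the strip $|\operatorname{Im}z|\le\epsilon$ can be covered by $K^C$ intervals of length $\epsilon$.*

### B. Tube volume and condition number

**Theorem 2 (Tube Volume).** *Let $f\not\equiv0$ be of the form (1), and let $X$ have density $p$. For every $d$ and every $\epsilon>0$,*
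$$\mathbb P\big(\operatorname{dist}(X,Z(f))\le\epsilon\big)\le K^C A(p)\,\epsilon .$$

Now let $m$ distinct score functions of the form (1) share a hidden layer. Let $\Sigma$ be the set where the largest score is tied. Following [5], put $\mathcal C(x)=\|x-x_0\|/\operatorname{dist}(x,\Sigma)$.

**Corollary 1.** *If $X$ is uniform on a ball centered at $x_0$, or $X\sim\mathcal N(x_0,\varsigma^2I_d)$, then for all $t>0$,*
$$\mathbb P(\mathcal C(X)>t)\le\binom m2\frac{K^C\sqrt d}{t}.$$

For a ball of radius $\rho$, apply Theorem 2 with $\epsilon=\rho/t$ to each difference of scores. The Gaussian law is a mixture of uniform laws on concentric balls.

A factor of order $K$ is necessary in Theorem 2, since $K$ steep neurons can create $K$ parallel boundary hyperplanes. Some restriction on depth is also necessary, since networks of width two can have exponentially many decision regions [8].

## III. Conclusions

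The width of a one-hidden-layer sigmoid network polynomially controls the probability of lying near its decision boundary, whatever the weights. The exponent produced by our proof is very large, so the result identifies the type of growth and is not a practical certificate. We do not determine the optimal exponent, nor bound the number of components of $Z(f)$ for $d\ge2$.

## Appendix A. Expansions, Envelope and Tools

### A. Two expansions

Put $\psi(u)=1/(e^{-u}-1)$. Then $\phi(u)=\psi(u)-2\psi(2u)$ and $\psi(-u)=-1-\psi(u)$. It therefore suffices to prove Theorem 1 for *$\psi$-networks*
$$g(z)=a_0+\sum_k a_k\psi\big(w_k(z-c_k)\big),$$
where $w_k>0$, $a_k\neq0$, and the pairs $(w_k,c_k)$ are distinct. In Appendices A, B and D, $K$ is a sufficiently large upper bound on the number of these units.

Fix a real $x$ that is not one of the *centers* $c_k$. Define
$$y_k=2\pi/w_k,\quad \zeta_{kj}=c_k-x+\mathrm ijy_k,\quad b_k=w_k|c_k-x|,\quad \varepsilon_k=\operatorname{sign}(c_k-x).$$
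By partial fractions and the geometric series, the $s$-th Taylor coefficient of unit $k$ at $x$, for $s\ge1$, is
$$\frac{a_k}{w_k}\sum_{j\in\mathbb Z}\zeta_{kj}^{-s-1}=\varepsilon_ka_k\sum_{j\ge1}e^{-jb_k}\frac{(\varepsilon_kjw_k)^s}{s!}.\tag{2}$$
We call the terms on the left *poles* and those on the right *harmonics*.

### B. The envelope

Set
$$P=K^7,\quad J=P^{20},\quad R=P^{30},\quad r=P^{1000},\quad\kappa=1/(10K).$$
We write $U\lesssim U'$ for $U\le r^{O(K)}U'$. Note that $r^{O(K)}=e^{o(K^2)}$.

*Types.* Among the numbers $(1+m/K)J\sqrt r/P$, $0\le m\le K$, let $B_1$ be the first for which no $b_k$ lies in $((1-\kappa)B_1,(1+\kappa)B_1)$. Choose $B_2$ in the same way among the numbers $(1+m/K)r/J$. A unit is *low* if $b_k<B_1$, *high* if $b_k>B_2$, and *middle* otherwise. We use the Taylor orders in
$$I=\{s\in\mathbb Z:\ |s-JB_2|\le\kappa JB_2/4\}\subset[r/2,3r].$$

*Bands and clusters.* To *link* points at step $\eta$ is to form the connected components of the relation $|\xi-\xi'|\le\eta\max(|\xi|,|\xi'|)$. *Bands* are obtained by linking the $w_k$ at step $r^{-2}$. This is done separately for low units, middle units, and high units of each sign $\varepsilon_k$.

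Each band $D$ has a reference unit, with parameters $w_D,y_D$. A low or middle band splits into *clusters*, the components of the relation $|c_k-c_l|\le r^{-2}y_D$. Each cluster $\mathsf C$ also has a reference unit. Put
$$\|\mathsf C\|=\sup_F\Big|\sum_{k\in\mathsf C}\frac{a_k}{w_k}F(c_k,y_k)\Big|>0,$$
over all $F$ that are holomorphic and bounded by $1$ on $|c-c_{\mathsf C}|,|y-y_{\mathsf C}|\le r^{-3/2}y_{\mathsf C}$. The *size* of a middle cluster is $E_{\mathsf C}(s)=\|\mathsf C\|\,|c_{\mathsf C}-x|^{-s-1}$.

*Atoms and groups.* Low and high units have *atoms* $(\xi,\alpha)$, defined as follows.

- For a low unit and $|j|\le J$, let $\xi=1/\zeta_{kj}$ and $\alpha=a_k/(w_k\zeta_{kj})$. The atom contributes $\alpha\xi^s$ to (2).
- For a high unit and $1\le j\le J$, let $\xi=\varepsilon_kjw_k$ and $\alpha=\varepsilon_ka_ke^{-jb_k}$. The atom contributes $\alpha\xi^s/s!$.

The remaining terms form the *tail* of the unit. *Groups* are obtained by linking the $\xi$ at step $r^{-4}$, separately for each type. Two atoms of one unit have relative distance at least $1/(2B_1)$ in the low case and $1/J$ in the high case. So a group has at most $K$ atoms.

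For a group $G$ with reference atom $\xi_G$, put
$$A_G=\max_{0\le m<K}\Big|\sum_G\alpha(\xi/\xi_G)^m\Big| .$$
Its size $E_G(s)$ is $A_G|\xi_G|^s$ if it is low and $A_G|\xi_G|^s/s!$ if it is high.

*Prunings.* A *pruning* $h$ of $g$ is obtained by deleting some high groups and the tails of some high bands. We require that a band which keeps its tail keeps all its atoms. In particular, $g$ is a pruning of itself. The *envelope* $E(s)$ of $h$ is the largest size of a middle cluster or a retained group.

### C. Four tools

**(T1) Interpolation.** Let $S$ be a set of at most $n$ points of modulus at most $2$. Let $F$ be holomorphic and bounded by $1$ on the $\eta$-neighborhood of $S$, where $\eta\le1$. This neighborhood need not be connected. Then the coefficients of the interpolating polynomial of $F$ on $S$ have $\ell_1$ norm at most $(C/\eta)^n$.

Indeed, with $\omega(z)=\prod_{u\in S}(z-u)$, that polynomial is
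$$\frac1{2\pi\mathrm i}\oint F(u)\frac{\omega(u)-\omega(z)}{(u-z)\,\omega(u)}\,du,$$
taken over the boundary of the $\eta/2$-neighborhood. Applying this in each variable gives the bound $(C/\eta)^{2n}$ for product sets in $\mathbb C^2$. For a group, (T1) gives
$$\Big|\sum_G\alpha F(\xi)\Big|\lesssim A_G\sup_{|\xi/\xi_G-1|\le r^{-3/2}}|F(\xi)|.\tag{3}$$

**(T2) Extrapolation.** Let $S(j)=\sum_{k\le K}u_kq_k^j$ with $u_k\in\mathbb C$ and $0<q_k\le q$. For integers $0\le j_1<\dots<j_K<j$,
$$|S(j)|\le\sum_l(Kq)^{j-j_l}|S(j_l)|.$$

To see this, merge equal $q_k$ and keep as many nodes as there are distinct values. Solve $q_k^j=\sum_lL_lq_k^{j_l}$ by Cramer's rule. Each $|L_l|$ is a ratio $s_\nu/s_\lambda$ of Schur polynomials in the $q_k$, with $\nu\supset\lambda$ and $|\nu|-|\lambda|=j-j_l$. Pieri's rule [15] gives $s_\nu\le s_\lambda(\sum_kq_k)^{j-j_l}$.

**(T3) Two constants** [16]. Let $F$ be holomorphic on the closed unit disc, with $|F|\le M_2$ there and $|F|\le M_1\le M_2$ on $[-1,1]$. Then $|F(z)|\le M_1(M_2/M_1)^{2|z|}$. Here $2|z|$ bounds the harmonic measure of the arc of a half-disc.

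**(T4) Primes** [17]. For large $X$ and $X^{2/3}\le Y\le X$, the interval $[X,X+Y]$ contains at least $Y/(2\log X)$ primes.

## Appendix B. Proof of Theorem 1

The argument has three parts.

1. The envelope bounds the Taylor coefficients of orders in $I$ from above (Lemmas 1 and 2).
2. One of these coefficients is comparable to the envelope (Lemma 3). This also limits real sign changes (Lemma 4).
3. Away from the sign changes of certain auxiliary functions, one block of frequencies dominates $g$ along a vertical segment.

Call an index $j$ *isolated* for a low cluster or a high band if its atoms of index $j$ form a union of groups.

**Lemma 1 (Isolated Indices).** *For each low cluster and each high band, all but at most $K$ primes in $(J/2,J]$ are isolated.*

**Lemma 2 (Upper Bounds).** *Let $h$ be a pruning, $s\in I$ and $|z|\le r^{-2}\min_k|c_k-x|$. The contributions to $h^{(s)}(x+z)/s!$ satisfy the following bounds in modulus.*

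1. *A low group or middle cluster contributes $\lesssim$ its size. A high group contributes $\lesssim E_G(s)\exp((1+r^{-3/2})|\xi_Gz|)$.*
2. *The tail of a low cluster contributes at most $e^{-K^3}E(s)$. So do the poles with $|j|>r$ of a middle cluster.*
3. *A retained tail of a high band $D$ contributes at most $\exp(-K^3+\frac32Jw_D|z|)E(s)$.*

**Lemma 3 (Lower Bound).** *For every pruning $h$ there is $s\in I$ with $|h^{(s)}(x)|/s!\ge e^{-4K^2}E(s)$.*

**Lemma 4 (Real Zeros).** *A nonzero $\psi$-network with at most $K$ units has at most $K^C$ real zeros.*

*Proof of Theorem 1.* Rescale so that $\epsilon=r^{-3}$. Every pole has real part equal to a center, so only zeros matter. We work on one of the intervals into which the centers divide $\mathbb R$.

**Blocks.** Choose $w_*\in[1,2]$ such that no $w_k$ lies in $((1-\kappa)w_*,(1+\kappa)w_*)$. Call a unit *fast* if $w_k>w_*$. Consider the frequencies $\varepsilon_kjw_k$ of the fast units with $j\le J$.

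Choose $\omega_0\in[3J,3J+4KJ]$ such that no frequency has modulus in $(\omega_0,\omega_0+4]$, and put $\mu_0=0$. Split the frequencies outside $[-\omega_0,\omega_0]$ at all gaps longer than $4$. Block $i\ge1$ then spans an interval $[\mu_i-\omega_i,\mu_i+\omega_i]$ with $\omega_i\le2KJ$. Let $U_i$ be the sum of its harmonics, and define $U_0$ by
$$g=U_0+\sum_{i\ge1}U_i+(\text{tails of the fast units}).$$

**Exceptional points.** Let $\mathcal X$ consist of the centers and the points where one of the following functions changes sign:
$$U_i,\qquad U_i\pm rU_l\ \ (i\ne l),\qquad U_i'-(\mu_i+u)U_i\ \ (u\in10^{-3}\mathbb Z,\ |u|\le\omega_i+1).$$
We have $e^{\xi z}=\lim_{M\to\infty}e^M\psi(\xi z-M)$, and a derivative is a limit of difference quotients. So each listed function is a locally uniform limit of $\psi$-networks with $O(KJ)$ units. By Lemma 4, $|\mathcal X|=r^{O(1)}$.

Fix $x$ with $\operatorname{dist}(x,\mathcal X)>r^5$. It suffices to prove that $g(x+\mathrm iy)\ne0$ for $|y|\le r^{-3}$. At this $x$, every fast unit is high and $U_0$ is a pruning of $g$.

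**Growth of a block.** Put $V_i(z)=e^{-\mu_iz}U_i(x+z)$ and $N_i=\max_{m\le3r}|V_i^{(m)}(0)|$. We claim that
$$|V_i(z)|\le e^{\omega_i|z|+r^2}N_i\qquad(|z|\le r^3).\tag{4}$$

For $i\ge1$, apply Newton's interpolation formula to $\lambda\mapsto e^{\lambda z}$ at the at most $KJ$ frequencies of $V_i$. The $m$-th divided difference is at most $|z|^me^{\omega_i|z|}/m!$. It is multiplied by $\prod_{l\le m}(\partial-\lambda_l)V_i(0)$, which has modulus at most $(1+\omega_i)^mN_i$. Summing gives (4).

For $i=0$, take $s$ from Lemma 3. Retained high tails have $w_D\le2$, so Lemma 2 gives
$$|U_0^{(s)}(x+z)|\lesssim e^{4K^2+(1+r^{-3/2})\omega_0|z|}\,|U_0^{(s)}(x)|.$$
Taylor's formula now gives (4). The same choice of $s$ shows that
$$A_G\le e^{4K^2}N_0\quad\text{for every retained high group with }|\xi_G|\ge1.\tag{5}$$

Let $M_i=\max_{[-1,1]}|V_i|$. By (4), (T3) on $|z|\le1/4$, and Cauchy's estimate,
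$$N_i\le(3r)!\,4^{3r}\big(M_ie^{\omega_i+r^2}N_i\big)^{1/2}.$$
Hence $N_i\le e^{2r^2}M_i$, and
$$|V_i(z)|\le e^{\omega_i|z|+3r^2}M_i\qquad(|z|\le r^3).\tag{6}$$

**Each block is nearly an exponential.** Discard the blocks that vanish identically. At a real zero of $U_i$, either $U_i$ or $U_i'-\mu_iU_i$ changes sign. So $U_i$ has no zero on $[x-r^3,x+r^3]$. Put $\chi_i=U_i'/U_i$. On this window, $\chi_i-\mu_i$ stays in one closed cell of the grid of values $u$.

The cell is bounded. Indeed, if $\chi_i-\mu_i\ge\omega_i+\frac12$ throughout, then $|V_i(r^3)|\ge e^{(\omega_i+1/2)(r^3-1)}M_i$, contradicting (6). The other unbounded cell is symmetric. Thus $|\chi_i-\mu_i|\le\omega_i+1$, and $\chi_i$ varies by at most $10^{-3}$.

It follows that $e^{-\chi_i(x)z}U_i(x+z)/U_i(x)-1$ has modulus at most $2\cdot10^{-3}$ on $[-1,1]$. By (6), its modulus is at most $e^{4r^2}$ on the unit disc. Using (T3), we obtain
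$$\tfrac12|U_i(x)|\le|U_i(x+\mathrm iy)|\le2|U_i(x)|\quad(|y|\le r^{-3}),\qquad N_i\le e^{3r^2}|U_i(x)|.\tag{7}$$

**One block dominates.** The gaps between blocks give $|\chi_i-\chi_l|\ge2$ on the window for $i\neq l$. So $|U_i/U_l|$ cannot remain in $[1/r,r]$ there. It crosses neither $r$ nor $1/r$. Hence at $x$ one block, of modulus $U_*$, is at least $r$ times as large as every other.

**The fast tails are small.** Let $D$ be a fast band of sign $\varepsilon$, and put $q_k=e^{-b_k}\le e^{-r^5}$. Choose isolated indices $j_1,\dots,j_K\le J$. For $j>J$, (T2) bounds the $j$-th harmonic of $D$ at $x+\mathrm iy$ by
$$\sum_l(Ke^{-r^5})^{j-j_l}\Big|\sum_{k\in D}a_kq_k^{j_l}e^{\mathrm i\varepsilon jw_ky}\Big|.$$
Up to sign, the inner sum is $\sum\alpha e^{\mathrm i\xi yj/j_l}$ over a union of groups.

Its part in $U_0$ is at most $e^{j+r}N_0$, by (3) and (5). In any other $U_i$, its atoms are at distance at least $r^{-4}$ from the remaining atoms. Apply (T1) in the variable $(\xi-\mu_i)/r$, to the function that equals this exponential near the former atoms and zero near the latter. This bounds the part in $U_i$ by $r^{O(KJ)}e^jN_i\le e^{j+r}N_i$.

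Summing over $j$ and $D$ and using (7), the fast tails total at most $e^{-r^5/2}U_*$. Therefore
$$|g(x+\mathrm iy)|\ge\big(\tfrac12-2KJ/r-e^{-r^5/2}\big)U_*>0.$$
If every block vanished identically, the same tail estimate would force $g\equiv0$.

So all zeros in the strip have real part within $r^5$ of $\mathcal X$. Since $r=K^{O(1)}$, the theorem follows. ∎

## Appendix C. Proof of Theorem 2

We use the following inequality [14]. Let $\mathcal B\subset\mathbb R^m$ be a convex body and $\Omega\subset\mathcal B$ a set of positive measure. Every real polynomial $q$ of degree at most $n$ satisfies
$$\sup_{\mathcal B}|q|\le(4m|\mathcal B|/|\Omega|)^n\sup_\Omega|q|.\tag{8}$$

We may assume that $f$ is not constant. Let $\mathcal B$ be the unit ball of the span of the weights $w_k$, whose dimension is $m\le K$. Put $\rho=64K\epsilon$. Call $(x,v)$ *bad* if $z\mapsto f(x+zv)$ has a zero or pole in $|z|\le\rho$.

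Fix a nonzero $v\in\mathcal B$. On almost every line parallel to $v$, the restriction of $f$ is a nonzero univariate network. By Theorem 1, the bad points on that line have length at most $3K^C\rho$. Thus $(X,v)$ is bad with probability at most $3K^CA(p)\rho$. By Markov's inequality, outside a set of $x$ of probability $6K^CA(p)\rho$, at least half of the $v\in\mathcal B$ are not bad.

Fix such an $x$. Then $f(x)\neq0$, and near $v=0$ we may write
$$\log\frac{f(x+v)}{f(x)}=\sum_{n\ge1}q_n(v),$$
with $q_n$ homogeneous of degree $n$. If $v$ is not bad, then $\sum_nq_n(v)z^n$ converges for $|z|<\rho$. Hence, for some finite $M$, the set
$$\{v\in\mathcal B:\ |q_n(v)|\le M(2/\rho)^n\text{ for all }n\}$$
has measure at least $|\mathcal B|/4$. By (8), $\sup_{\mathcal B}|q_n|\le M(32m/\rho)^n$.

The series therefore converges for every $v\in\mathcal B$ and $|z|<2\epsilon$. By analytic continuation, its exponential equals $f(x+zv)/f(x)$, which is thus nonzero. Since $f$ is constant in directions orthogonal to the weights, $\operatorname{dist}(x,Z(f))\ge2\epsilon$. ∎

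## Appendix D. Proofs of Auxiliary Lemmas

### A. Proof of Lemma 1

Let $j\in(J/2,J]$ be prime. Suppose the atom of index $j$ of a member $k$ is directly linked to the atom of index $j'$ of a unit $l$. In the low case, both $|c_k-c_l|$ and $|jy_k-j'y_l|$ are at most $r^{-3}y_k$. In the high case, the signs agree and $|jw_k-j'w_l|\le r^{-3}w_k$.

If $j'=j$, then $l$ belongs to the same cluster or band. Otherwise $1\le j'\le J$, and $j/j'$ is within $1/r$ of $y_l/y_{\mathsf C}$ or $w_l/w_D$, respectively. These fractions are in lowest terms, so those with different primes $j$ differ by at least $J^{-2}$. Each unit $l$ thus spoils at most one prime. ∎

### B. Proof of Lemma 2

Moving a pole by a relative amount $O(r^{-3/2})$ changes $|\zeta|^{-s-1}$ by a bounded factor. Part 1 follows from this, (3) and the definition of $\|\mathsf C\|$. The claim on middle clusters in part 2 also follows, since $|c_{\mathsf C}-x|\le2ry_{\mathsf C}/J$.

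Let $\mathsf C$ be a low cluster. By Lemma 1 and (T4), it has $2K$ isolated indices in $(J/2,3J/4)$. Put $X_k=(c_k-c_{\mathsf C})/y_{\mathsf C}$ and $Y_k=y_k/y_{\mathsf C}-1$. For each of these indices $j$ and each $m<2K$, (3) gives
$$\Big|\sum_{k\in\mathsf C}\frac{a_k}{w_k}(X_k+\mathrm ijY_k)^m\Big|\lesssim\max_G\frac{A_G}{|\xi_G|},$$
where $G$ ranges over the groups at those indices. Interpolation in $j$ gives the same bound for every mixed moment of $(X_k,Y_k)$ of degree below $2K$. Then (T1) gives it for $\|\mathsf C\|$.

With $\beta=|c_{\mathsf C}-x|/y_{\mathsf C}\le B_1$, the tail is therefore
$$\lesssim E(s)\sum_{|j|>J}\Big(\frac{\beta^2+9J^2/16}{\beta^2+j^2}\Big)^{(s+1)/2}\lesssim E(s)\,e^{-crJ^2/B_1^2}\le E(s)\,e^{-cP^2}.$$
This proves part 2.

For part 3, let $b=\min_{k\in D}b_k$. Choose $K$ isolated indices $j_l\in[(1-\kappa/4)J,J]$. For $j>J$, apply (T2) with $q_k=e^{-b_k}$ and $u_k=a_kw_k^se^{\varepsilon_kjw_kz}$, and bound the values at the nodes by (3). The $j$-th harmonic contributes
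$$\lesssim E(s)\,e^{\frac32jw_D|z|}\sum_l(Ke^{-b})^{j-j_l}(j/j_l)^s.$$
Now $(j/j_l)^s\le e^{s(j-j_l)/j_l}$, $s/j_l\le(1-\kappa/3)b$, and $w_D|z|\le2b/r^2$. So the contribution is
$$\lesssim E(s)\exp\big(\tfrac32Jw_D|z|-(j-J)\kappa b/4\big).$$
Sum over $j>J$ and use $b\ge r/J$. ∎

### C. Proof of Lemma 3

Write $F_s=h^{(s)}(x)/s!$. We need two further lemmas, proved in Sections E and F of this appendix.

**Lemma 5 (Dominant Group).** *Let $L=2B_1$ for the low type and $L=J$ for the high type. Suppose a group $G$ has the largest size of its type at $K^3L$ consecutive orders in $I$. Then at one of these orders, the total contribution of the atoms of that type to $F_s$ has modulus $\gtrsim E_G(s)$.*

**Lemma 6 (Dominant Middle Cluster).** *Let $W\subset I$ be an interval of at least $r/K^3$ orders. Suppose $E\le e^{3K^2}E_{\mathsf C_0}$ on $W$ for a middle cluster $\mathsf C_0$. Then $|F_s|\gtrsim E_{\mathsf C_0}(s)$ for some $s\in W$.*

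We may assume $E\not\equiv0$. Let $E^{\rm lo},E^{\rm mid},E^{\rm hi}$ be the largest sizes of the three types. Low and middle sizes are log-linear in $s$, and so are high sizes multiplied by $s!$. A maximum of $n$ log-linear functions agrees with one of them on a subinterval of relative length at least $1/n$.

First restrict to an interval on which $E^{\rm mid}$ is a single size, or zero. The set where $E^{\rm lo}\le e^{K^2}E^{\rm mid}$ is a subinterval. We thus obtain an interval $W$ and a function $S$, log-linear or zero, in one of two situations.

- (a) $|W|\ge r/(70K^2)$, and $S=E^{\rm mid}\ge e^{-K^2}E^{\rm lo}$ on $W$.
- (b) $|W|\ge r/J^2$, and $S=E^{\rm lo}\ge e^{K^2}E^{\rm mid}$ on $W$.

The logarithm of a nonzero high size has second differences in $[-2/r,-1/(4r)]$.

Suppose some high size exceeds $e^{3K^2}S$ at an order at least $\sqrt r$ from the ends of $W$. It then exceeds $e^{3K^2-1}S$ for $\sqrt r$ orders in one direction. Among these are $K^3J$ consecutive orders with a single largest high group. Apply Lemma 5 there. By Lemma 2, all other contributions are $\lesssim e^{-2K^2}E^{\rm hi}$, so the claim follows.

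Otherwise, trim $\sqrt r$ orders from each end of $W$, so that $E^{\rm hi}\le e^{3K^2}S$ on $W$. In situation (a), apply Lemma 6.

In situation (b), concavity shows that each high size exceeds $e^{-K^2}S$ only on an interval of length $O(K\sqrt r)$. Removing at most $KJ$ such intervals leaves an interval of length at least $r/J^4\ge2K^3B_1$. On it, $E^{\rm hi}$ and $E^{\rm mid}$ are at most $e^{-K^2}E^{\rm lo}$. Lemmas 5 and 2 finish the proof. ∎

### D. Proof of Lemma 4

We may assume that $g$ has a unit. Its envelope is then positive. For low and middle units, this follows from $\|\mathsf C\|>0$ and the proof of Lemma 2. If all groups of a high band $D$ had $A_G=0$, then $\sum_{k\in D,\,w_k=w}a_ke^{-jb_k}$ would vanish at $K$ isolated indices for each $w$. This is impossible, because the $b_k$ in such a sum are distinct.

The thresholds, types, bands and groups are determined by $r^{O(1)}$ inequalities of degree at most two in $x$. Work on an interval where they are constant.

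Let $u_s(x)$ be the contribution to $g^{(s)}(x)/s!$ of all atoms and of the middle poles with $|j|\le r$. By Lemma 2, the remainder is at most $Ke^{-K^3}E(s)$. Moreover, $E(s)^2$ is the maximum of $r^{O(1)}$ functions $Q(x)$, each a rational function or a real exponential sum.

After clearing denominators, each function $u_s^2-\frac14e^{-8K^2}Q$ has the form $\sum_lp_l(x)e^{\lambda_lx}$, with real $\lambda_l$ and $\sum_l(\deg p_l+1)=r^{O(1)}$. By repeated use of Rolle's theorem, it vanishes identically or has $r^{O(1)}$ real zeros. Subdivide at all these zeros, for all $s\in I$.

On each resulting interval, apply Lemma 3 at one point. It gives an $s$ with $|u_s|>\frac12e^{-4K^2}E(s)$, and this inequality persists throughout the interval. So $g^{(s)}$ has no zero there, and $g$ has at most $3r$. There are $r^{O(1)}$ intervals and endpoints. ∎

### E. Proof of Lemma 5

Normalize so that $\xi_G=1$ and $A_G=1$. Let $m<K$ attain the maximum defining $A_G$. Call a group $G'$ *close* if $|\xi_{G'}-1|\le1/(4L)$. The close groups contain at most one atom of each unit.

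Let $s_0$ be the first order of the given interval, let $n=\lceil100L\rceil$, and put
$$U(\xi)=\xi^{s_0}\Big(\frac{1+\xi+\dots+\xi^{n-1}}n\Big)^{K^2}.$$
By (T1), there is a polynomial $q$ of degree below $K$, with coefficients $\lesssim1$, that equals $\xi^m/U(\xi)$ on $G$ and vanishes on the other close groups. The close groups thus contribute a term of modulus exactly $1$ to $\sum\alpha\,q(\xi)U(\xi)$.

Near any other group,
$$|qU|\lesssim10^{-K^2}\max\big(|\xi|^{s_0},|\xi|^{s_0+K^2n+K}\big).$$
Both exponents lie in the given interval. By (3) and the dominance of $G$, these groups contribute $o(1)$.

The polynomial $qU$ has coefficient $\ell_1$ norm $\lesssim1$ and involves only orders in the interval. Hence $|\sum\alpha\xi^s|\gtrsim1$ at one of them. ∎

### F. Proof of Lemma 6

Translate, reflect and rescale so that $x=0$, $c_{\mathsf C_0}=1$ and $\|\mathsf C_0\|=1$. Then $E\le e^{3K^2}$ on $W$, and we must find $s\in W$ with $|F_s|\gtrsim1$. Put
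$$\Delta=r/(7K^3),\qquad\Gamma=K^6,\qquad V=K^4,\qquad\delta=R/\sqrt r=r^{-0.47}.$$
Choose $s_*$ such that $W$ contains all orders within $3\Delta$ of $s_*$. Let $W'$ consist of those within $2\Delta$.

*Negligible* means $O(e^{-K^{5/2}})$. A middle cluster is *near* if $|c_{\mathsf C}-1|\le2\Gamma/r$. Near clusters satisfy $\|\mathsf C\|\le e^{O(\Gamma)}$.

**Step 1: test functionals.** Let $|\lambda-s_*|\le\Delta$, $\lambda t\in[\sqrt r/2,2\sqrt r]$, and $\sigma\in\{\delta\lambda,\,2/(\delta t)\}$. Thus $cR\sqrt r\le\sigma\le Cr/R$. With $\zeta_0=1+\mathrm it$, define
$$\theta_s=\zeta_0^se^{-(s-\lambda)^2/\sigma^2},\qquad\ell=\sum_{s\in W'}\theta_sF_s.$$
Since $|\zeta_0|^s=O(1)$, it suffices to find parameters with $|\ell|\gtrsim1$.

The functional acts on poles and harmonics through the kernels
$$\Pi(\zeta)=\sum_{s\in W'}\theta_s\zeta^{-s},\qquad\Xi(\xi)=\sum_{s\in W'}\theta_s\xi^s/s!.$$
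If $\Lambda=\operatorname{Log}(\zeta/\zeta_0)$ satisfies $|\operatorname{Re}\Lambda|\le P^{36}/r$, then
$$\Pi(\zeta)=\sqrt\pi\,\sigma\,e^{-\lambda\Lambda+\sigma^2\Lambda^2/4}+O(e^{-P^{50}}).\tag{9}$$
Indeed, extend the sum to $\mathbb Z$, using $\Delta^2/\sigma^2\ge cP^{59}$, and apply Poisson summation. The nonzero frequencies total $O(e^{-\sigma^2})$.

If $\sigma=\delta\lambda$ and $\xi\in\mathbb C$ satisfies $|\xi-\lambda|\le2P^5\sigma$, then
$$\Xi(\xi)=e^{\xi\zeta_0-(\xi-\lambda)^2/\sigma^2}\big(1+O(1/P)\big).\tag{10}$$
To prove this, put $z=\xi\zeta_0$. We may extend the sum to all $s\ge0$, because $\Delta^2/\sigma^2\ge r^{0.9}$ while $|z|-\operatorname{Re}z\le r^{0.6}$. The full sum equals $\mathbb E\exp(ze^{\mathrm iu}-\mathrm iu\lambda)$, where $u\sim\mathcal N(0,2/\sigma^2)$. Shifting the contour by $u_*=2\mathrm i(z-\lambda)/\sigma^2$ turns it into
$$e^{z-(z-\lambda)^2/\sigma^2}\;\mathbb E\exp\Big(z\big(e^{\mathrm i(u+u_*)}-1-\mathrm i(u+u_*)\big)\Big).$$
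The last exponent is $O(r(u^2+|u_*|^2))$, so the expectation is $1+O(P^{10}/R^2)$. Finally, $(z-\xi)/\sigma=O(1/R)$, which gives (10).

**Step 2: localization.** By Lemma 2, all tails and all middle poles with $|j|>r$ contribute negligibly to $\ell$. We add two observations.

*(L1) A low group, or the poles of one index of a middle cluster, located at $\zeta$, contribute negligibly unless $|\operatorname{Re}\zeta-1|\le2\Gamma/r$ and $|\operatorname{Im}\zeta-t|\le2V/\sigma$.*

The size of such a term has the form $A|\zeta|^{-s}$ and is at most $e^{3K^2}$ on $W$. If $|\log|\zeta||>\Gamma/r$, it is $O(e^{3K^2-K^3/7})$ on $W'$. Otherwise $A\le e^{O(\Gamma)}$. If in addition $|\arg(\zeta/\zeta_0)|>V/\sigma$, then (9) bounds the contribution by $e^{O(\Gamma)-V^2/5}$. The remaining $\zeta$ satisfy the stated conditions. In particular, only near middle clusters matter.

*(L2) A high group, or the harmonics of one index of a near cluster, at frequency $\xi$, contribute negligibly unless $||\xi|-\lambda|\le V\sigma/2$.*

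The harmonics of a near cluster with $\xi>10r$ are negligible in total, by Stirling's formula. Every other such term has size $A|\xi|^s/s!\lesssim e^{3K^2}$ on $W$; for near clusters, use $e^{-u}u^s/s!\le1$. If $|s-\lambda|\ge V\sigma/8$, then $|\theta_s|\le Ce^{-V^2/64}$. For the other orders, moving $s$ by about $V\sigma/8$ toward $|\xi|$ stays in $W$. It multiplies the size by at least $e^{cV^2\sigma^2/r}\ge e^{V^2}$, so the size at $s$ is negligible.

**Step 3: the dominant scale.** For $\nu>0$, put $v_k=\delta^{-1}\log(w_k/\nu)$ and $\gamma_k=r(c_k-1)$. Summing over the units of near clusters, define
$$M(\nu,\tau,\lambda)=\sum_ka_k\exp\big(-v_k^2+\mathrm i\tau\delta v_k-\lambda\gamma_k/r\big).$$
For $\tau=O(\sqrt r)$ and $\lambda=O(r)$, a cluster contributes at most $e^{O(\Gamma)-v_{\mathsf C}^2/2}\sqrt\nu$. Call $\nu$ *active* if some near cluster has $|v_{\mathsf C}|\le V$.

We first show that $M$ is not small everywhere. Take $\nu=w_{\mathsf C_0}$. The values $M(\nu,\sqrt r+a/r,s_*+b)$, for integers $0\le a,b<K$, are the moments of a measure on the points
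$$(X_k,Y_k)=\big((w_k/\nu)^{\mathrm i/r},\,e^{1-c_k}\big).$$
The band of $\mathsf C_0$ is $r^{-4}$-separated from the other bands in $X$. Within that band, $\mathsf C_0$ is $r^{-4}$-separated from the other clusters in $Y$. On the polydisc of $\mathsf C_0$, the exponential factor in $M$ is bounded above and below by constants. Apply (T1) to the product of the set of all $X_k$ and the set of the $Y_k$ of this band. This isolates $\mathsf C_0$ and shows that one of the moments is $\gtrsim\|\mathsf C_0\|=1$.

Use the norm $\max(|\tau|/\sqrt r,|\lambda|/\Delta)$, and let $\varrho$ be the distance from $(\tau,\lambda)$ to $(\sqrt r,s_*)$. Let $(\nu_0,\tau_0,\lambda_0)$ maximize $e^{-P\varrho}|M|/\sqrt\nu$ over $\nu>0$ and $\varrho\le1/2$. Put
$$\mathcal M=|M(\nu_0,\tau_0,\lambda_0)|/\sqrt{\nu_0}.$$
The bounds above show that $\mathcal M\gtrsim1$, that $\nu_0$ is active, and that $\varrho=O(1/K)$ at the maximizer. By maximality,
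$$|M(\nu,\tau_0,\lambda_0)|\le\mathcal M\sqrt\nu\qquad\text{for all }\nu.\tag{11}$$
The same bound holds with an extra factor $e$ when $(\tau,\lambda)$ is within $1/P$ of $(\tau_0,\lambda_0)$.

Let $M_\Psi(\nu)$ be the sum defining $M(\nu,\tau_0,\lambda_0)$, restricted to clusters with $|v_{\mathsf C}|\le V$, with each term multiplied by $\Psi(v_k,\gamma_k)$. Call $\Psi$ *admissible* if it is holomorphic and equals $1+O(1/P)$ on $|v|,|\gamma|\le P^5$. We claim that for admissible $\Psi$,
$$M_\Psi(\nu)=M(\nu,\tau_0,\lambda_0)+O(\mathcal M\sqrt\nu/P).\tag{12}$$

To prove this, first take $\Psi=\exp((\mathrm iz_1v-z_2\gamma)/P^2)$. For real $z_1,z_2\in[-1,1]$, the extension of (11) gives $|M_\Psi|\le3\mathcal M\sqrt\nu$. On the unit bidisc, the bound for individual clusters gives $|M_\Psi|\le e^P\mathcal M\sqrt\nu$. Applying (T3) in each variable gives $|M_\Psi|\le C\mathcal M\sqrt\nu$ for $|z_1|,|z_2|\le1/P$.

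By Cauchy's estimate,
$$|M_{v^a\gamma^b}|\le C\,a!\,b!\,P^{3(a+b)}\mathcal M\sqrt\nu.$$
The bound for individual clusters also gives $e^PP^{a+b}\mathcal M\sqrt\nu$. Use the first estimate when $a+b\le P$ and the second otherwise. In both cases,
$$|M_{v^a\gamma^b}|\le CP^{4(a+b)}\mathcal M\sqrt\nu.$$
For admissible $\Psi$, the Taylor coefficients of $\Psi-1$ are $O(P^{-1-5(a+b)})$. Summing proves (12).

**Step 4: reading off one scale.** From now on $\lambda t=\tau_0$, so the functional has one free parameter, which we call $T$. We use harmonics or poles according to the size of $\nu_0$.

| | Case H: $\nu_0\ge r^{3/4}$ | Case P: $\nu_0<r^{3/4}$ |
|---|---|---|
| $T$ | $\lambda$ | $t$ |
| $T_0$ | $\lambda_0$ | $\tau_0/\lambda_0$ |
| $\sigma$ | $\delta\lambda$ | $2/(\delta t)$ |
| spacings $(u_k,u_k')$ | $(w_k,y_k)$ | $(y_k,w_k)$ |
| $H$ corresponding to $\nu$ | $\nu$ | $2\pi/\nu$ |
| $m(H)$ | $M(\nu,\tau_0,\lambda_0)$ | $H\,M(\nu,\tau_0,\lambda_0)$ |

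Let $H_0$ correspond to $\nu_0$, and put $m_0=|m(H_0)|\gtrsim1$. Call $H$ active when the corresponding $\nu$ is active. Since $\nu_0$ is active,
$$(1+\kappa/2)B_1\le\nu_0\le(1-\kappa/2)B_2.$$
In both cases, this and (11) give
$$|m(H)|\le m_0\sqrt{H/H_0},\qquad cP^{19}\le T_0/H_0\le Cr^{1/4}.\tag{13}$$

Fix an integer $1\le d\le K^5$, and put $Q=dT_0/H_0$. We choose a prime $p\in[Q,(1+P^{-6})Q]$ such that $T=pH_0/d$ satisfies the following for every unit $k$.

- (i) $|ju_k/T-1|>V^2\delta$ whenever $1\le j\le r^{0.45}$ and $p\nmid j$.
- (ii) $|ju_k'T/\tau_0-1|>V^2/R$ whenever $1\le j\le J$.

To see that such a prime exists, fix $k$. Violations of (i) give reduced fractions $j/p$ in a fixed interval of length $O(V^2\delta r^{0.45}/Q)$. For different primes, these fractions are at least $1/(4Q^2)$ apart. So $O(QP^{-8})$ primes violate (i).

Violations of (ii) put the integer $jp$ in a fixed interval of length $O(JQV^2/R)=O(QP^{-8})$. Each such integer has $O(\log r)$ prime factors. Over all units, $O(KQP^{-8}\log r)$ primes are excluded. This is fewer than (T4) provides, since $Q\ge P^{18}$.

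With this choice, all groups contribute negligibly.

- In Case H, we have $p\ge\lambda_0/\nu_0>J$. So (i) and (L2) dispose of the high groups, while (ii) and (L1) dispose of the low groups.
- In Case P, (ii) and (L2) dispose of the high groups. A low atom surviving (L1) would have $|jy_k/t-1|\le2V\delta$ and $w_k\le(1-\kappa/2)B_1$. Its index would satisfy $1\le j<t\nu_0/(2\pi)\le p$, contradicting (i).

It remains to evaluate the near clusters. Expand them in harmonics in Case H and in poles in Case P. Poles with $j\le0$ are negligible by (L1). For an index $j\ge1$, define $v$ using the scale $H=T/j$. By (L1) and (L2), only clusters with $|v_{\mathsf C}|\le V$ matter.

In Case H, the frequency is $\xi=\lambda e^{\delta v}$. By (10), the coefficient of $a_k$ is
$$e^{-\xi c}\,\Xi(\xi)=e^{\mathrm i\tau_0}\exp\big(-v^2+\mathrm i\tau_0\delta v-\lambda_0\gamma/r\big)\Psi(v,\gamma).$$
Here $\Psi$ is admissible, because $\delta v^3$, $\tau_0\delta^2v^2$ and $(\xi-\lambda_0)\gamma/r$ are all $O(1/P)$ on $|v|,|\gamma|\le P^5$.

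In Case P, the pole is $\zeta=1+\gamma/r+\mathrm ite^{-\delta v}$. On the same bidisc,
$$\Lambda=\gamma/r-\mathrm it\delta v+O(r^{-1.4}),\qquad\sigma\Lambda/2=-\mathrm iv+O(P^{-25}).$$
The main term of (9) is at least $e^{-O(P^{35})}$ there, so it absorbs the additive error. The coefficient of $a_k$ is therefore
$$\frac{\Pi(\zeta)}{w\zeta}=\frac{\sigma}{2\sqrt\pi}\,H\exp\big(-v^2+\mathrm i\tau_0\delta v-\lambda_0\gamma/r\big)\Psi(v,\gamma),$$
again with $\Psi$ admissible.

Let $\ell_d$ be $\ell$ divided by $e^{\mathrm i\tau_0}$ in Case H and by $\sigma/(2\sqrt\pi)$ in Case P. By (12), up to a negligible error,
$$\ell_d=\sum_{j:\ T/j\text{ active}}\Big(m(T/j)+O\big(m_0P^{-1}\sqrt{T/(jH_0)}\big)\Big).$$

An active index satisfies $|ju_k/T-1|\le2V\delta$ for some near unit, and $T/u_k=O(\sqrt r)$. So there are $O(KVR)$ active indices, of which at most $K$ satisfy $j\le r^{0.45}$. By (i), these small ones are multiples $j=pn$, for which $T/j=H_0/(dn)$. By (13), the absolute values of the other terms sum to $O(KVRr^{-0.1}m_0)=O(m_0/P)$. Hence
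$$\ell_d=\sum_{n\ge1:\ H_0/(dn)\text{ active}}m\big(H_0/(dn)\big)+O(Km_0/P).\tag{14}$$

**Step 5: Möbius inversion.** Multiply (14) by the Möbius function $\mu(d)$ and sum over $d\le K^5$. The coefficient of $m(H_0/n)$ is
$$\sum_{d\mid n,\ d\le K^5}\mu(d).$$
It equals $1$ for $n=1$ and vanishes for $1<n\le K^5$. In general it is $O(n^{1/4})$, by the divisor bound.

As before, $H_0/n$ is active for $O(KVR)$ values of $n$, of which at most $K$ satisfy $n\le r^{0.45}$. By (13),
$$\Big|\sum_{d\le K^5}\mu(d)\ell_d-m(H_0)\Big|\le Cm_0\Big(K\cdot K^{-5/4}+KVR\,r^{-0.11}+\frac{K^6}{P}\Big)\le\frac{m_0}2.$$
So $|\ell_d|\gtrsim1$ for some $d$, and hence $|F_s|\gtrsim1$ for some $s\in W$. ∎
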